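# Learning Factorial Gaussian Models without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial Gaussian mixture or factorial hidden Markov model with $K$ factors of $M$ states has $M^K$ components. We ask when it can be learned in much less time than this if its factors may overlap, coincide, or be buried in noise. We first show that the unrestricted problem is hard even for binary factors and spherical noise, both for statistical query algorithms and under worst-case lattice assumptions. The hard instances crowd many strong factors into one direction. We then give an algorithm that learns to sample from a factorial model in time $\exp((M\nu\tau\log n)^{O(1)})$, where $\nu$ measures this crowding, $\tau$ is a mixing parameter, and $n$ bounds the size of the problem. It needs no separation, incoherence or shared component, and it also recovers the parameters of the strong factors. In particular, every binary factorial HMM with polylogarithmic signal-to-noise ratio and mixing parameter is learnable in quasi-polynomial time. For statistical query algorithms, the dependence on $\nu$ is optimal up to the power in the exponent.

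## 1 Introduction

A Gaussian mixture explains each observation by one hidden cause. A factorial model adds up the contributions of $K$ independent causes. They are drawn afresh for every observation in a factorial mixture, and they follow Markov chains in a factorial HMM [2]. The attraction is that a short list of parameters describes exponentially many components, and one would like a learning algorithm to enjoy the same saving.

In practice these models are fitted by local search. Sübakan, Traa, Smaragdis and Stein [1] gave a global method, assuming that all factors share a component that is incoherent with the others. Their method begins by finding all $M^K$ clusters, which must be well separated, and they ask whether this stage can be reduced. We study the underlying question: which factorial models can be learned without paying for $M^K$?

This paper makes two contributions. Theorem 1 shows that some restriction is unavoidable, although none is needed on the means of an ordinary spherical mixture. Theorem 2 gives a quasi-polynomial algorithm for rapidly mixing models whose strong factors are not crowded. Factors that are weaker than the noise by a polylogarithmic margin may have any number of states, any geometry and any total energy.

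### 1.1 Notation

The pairing $\langle a,b\rangle=a^\top b$ is bilinear, also for complex vectors. Vectors and tensors carry the Euclidean norm, linear maps the operator norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $\kappa_m$ for the $m$-th cumulant. The *score* of a random vector is the gradient of its log density. Running time counts operations on real numbers and random draws.

### 1.2 Definitions and Background

**Factorial Hidden Markov Model (F-HMM):** The observations are
$$x_t=\sum_{k=1}^K\mu^k_{r^k_t}+\epsilon_t\in\mathbb R^L,\qquad \epsilon_t\sim\mathcal N(0,\Sigma)\ \text{ i.i.d.}$$
The $r^k$ are independent stationary Markov chains with weights $p^k$ and transitions $A^k_{ij}=\Pr(r^k_{t+1}=i\mid r^k_t=j)$. The vectors $\mu^k_m$ are the columns of the emission matrix $O$. The *diameter* of factor $k$ is $\max_{m,m'}\|\mu^k_m-\mu^k_{m'}\|$. The covariance $\Sigma$ is unknown, and units are chosen so that $\Sigma\succeq I$. Mixing is measured by the Doeblin condition $A^k_{ij}\ge p^k_i/\tau$.

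**Factorial Gaussian Mixture Model (F-GMM):** This is the case $\tau=1$, in which the observations are independent.

**Learning goal:** From one trajectory, the learner must build a sampler whose law is within total variation distance $\varepsilon$ of the law of $x_{1:T}$. It knows a number $n$, larger than an absolute constant, that bounds $K$, $L$, $T$, $\tau$, $1/\varepsilon$, $\|\Sigma\|$, all $\|\mu^k_m\|$ and all numbers of states.

**Background:** Spectral methods for HMMs [3, 4] work on the joint state space. Algorithms for Gaussian mixtures without separation [7, 8, 9, 10] have costs that grow with the number of components, or with a covering number of the means. Both can be exponential in $K$ here. Independent component analysis avoids this cost for binary factors, but it requires well-conditioned columns [5] or well-conditioned tensor powers of the columns [6]. We know of no earlier guarantee subexponential in $K$ that allows both overlapping factors and high dimension.

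Our lower bound combines the parallel pancakes of [11, 12] with a classical factorization of the discrete Gaussian [13]. The factorization theory of exponential sums is due to Ritt [14], and zeros have been located from cumulants in statistical physics [15]. Appell polynomials were used for dimension-free moment bounds by Liu and Li [16], and their diagram formula is classical [17]. Integrating by parts once in each of several independent blocks is a known device, used for example in [18]. Our sampler is the usual combination of score matching [19] and stochastic localization [20, 21], applied to ordinary mixtures in [8]. The main new steps are Lemmas 5 and 10.

We use two standard inequalities.

* *Carbery–Wright* [22]. A polynomial $P$ of degree $d$ in standard Gaussians satisfies $\Pr(|P|\le\zeta\|P\|_2)=O(d\zeta^{1/d})$.
* *Matrix Chernoff* [23]. Suppose independent positive semidefinite $L\times L$ matrices have norms at most $b$ and expected sum $\succeq mI$. Then their sum is $\succeq mI/2$ except with probability $Le^{-m/(8b)}$.

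## 2 Hardness

Let $L$ be large, and put $s^2=400L$, $\varrho=s^2/(1+s^2)$ and $G=\mathcal N(0,(1+s^2)I_L)$. For a spacing $d\in[L^{-1/2},20]$, let $\mathcal D_d$ be the law on $d\mathbb Z$ with mass proportional to $e^{-y^2/(2s^2)}$. For a unit vector $w$, let $H_w$ be the law of
$$yw+\mathcal N(0,s^2(I-ww^\top))+\mathcal N(0,I),\qquad y\sim\mathcal D_d .$$
Completing the square and applying Poisson summation gives the density ratio
$$\frac{H_w(x)}{G(x)}\propto\sum_{j\in\mathbb Z}e^{-(jd-\varrho\langle w,x\rangle)^2/(2\varrho)}\propto\sum_{j\in\mathbb Z}e^{-2\pi^2\varrho j^2/d^2}\cos\frac{2\pi j\varrho\langle w,x\rangle}{d}.\tag{1}$$

**Lemma 1.** *$\mathcal D_d$ is within total variation $e^{-2L}$ of a sum of $O(L^3)$ independent two-valued variables of diameter $d$.*

**Proof:** Put $q=e^{-d^2/(2s^2)}$. Jacobi's triple product identity is
$$\sum_{j\in\mathbb Z}q^{j^2}z^j=\prod_{m\ge1}(1-q^{2m})(1+q^{2m-1}z)(1+q^{2m-1}z^{-1}).$$
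So $\mathcal D_d$ is the law of $d\sum_m(B_m-B_m')$, for independent Bernoulli variables with means $q^{2m-1}/(1+q^{2m-1})$. Since $q\le e^{-1/(800L^2)}$, all terms with $m>1200L^3$ vanish except with probability $e^{-2L}$. $\square$

**Corollary 1.** *$H_w$ is within total variation $e^{-L}$ of a binary F-GMM $P_w$ with $\Sigma=I$, $K=O(L^4)$ and all diameters at most $d$.*

**Proof:** Extend $w$ to an orthonormal basis. By (1) in one dimension, $\mathcal D_{L^{-1/2}}*\mathcal N(0,1)$ is within $O(e^{-9L})$ of $\mathcal N(0,1+s^2)$. Make this replacement in the $L-1$ directions orthogonal to $w$, and apply Lemma 1 in every direction. $\square$

A statistical query algorithm sees the data only through expectations of $[-1,1]$-valued functions, each returned up to a given tolerance.

**Theorem 1.** *(a) Let $(d,\varepsilon)$ be $(20,1/5)$ or $((\log L)^{-1/2},L^{-21})$. A statistical query algorithm that learns every $P_w$ to total variation $\varepsilon$, with any form of output, needs $e^{\Omega(L)}$ queries or tolerance $e^{-\Omega(L)}$.*

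*(b) Let $d=20$ and let $w$ be uniformly random. A polynomial-time algorithm that distinguishes $P_w$ from $G$, or that learns a density evaluator for $P_w$ to total variation $1/5$, gives a polynomial-time quantum algorithm for approximating the lattice problems GapSVP and SIVP within polynomial factors.*

**Proof:** (a) For a small constant $c$, choose $e^{cL}$ unit vectors with pairwise $|\langle w,w'\rangle|\le1/2$. The function $\cos(2\pi\langle w,x\rangle/d)$ has mean $e^{-2\pi^2/d^2}$ under $H_w$ and mean at most $e^{-L}$ under $H_{w'}$. Hence the $P_w$ are more than $2\varepsilon$ apart.

The coefficients in the last sum of (1) add up to $O(1)$. Moreover,
$$|\mathbb E_G\cos(2\pi\varrho\langle v,x\rangle/d)|\le e^{-9L\|v\|^2},\qquad\|jw\pm j'w'\|^2\ge(j^2+j'^2)/2 .$$
So the functions $H_w/G-1$ have norms $O(1)$ and pairwise inner products $O(e^{-4L})$ in $L^2(G)$. Their Gram matrix has norm $O(1)$, and every query $q$ satisfies $\sum_w(\mathbb E_{H_w}q-\mathbb E_Gq)^2=O(1)$.

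At tolerance $e^{-cL/4}$, the answer $\mathbb E_Gq$ is therefore valid for all but $O(e^{cL/2})$ of the $P_w$. After $e^{cL/4}$ such answers, a $1-o(1)$ fraction of the $P_w$ remain consistent. The output is close to at most one of them.

(b) Bruna, Regev, Song and Tang [12] prove the stated consequence for any efficient distinguisher between the densities proportional to
$$e^{-\pi\|y\|^2}\qquad\text{and}\qquad e^{-\pi\|y\|^2}\sum_je^{-\pi(j-\gamma_0\langle w,y\rangle)^2/\beta_0^2},$$
provided $\beta_0\in(0,1)$, $\gamma_0\ge2\sqrt L$ and $\gamma_0/\beta_0\le L^{O(1)}$. By (1), these are $G$ and $H_w$ after rescaling, with $\beta_0=\sqrt{2\pi\varrho}/20$ and $\gamma_0=\sqrt{2\pi\varrho L}$. Corollary 1 transfers the result to $P_w$.

An evaluator $\widehat P$ gives a distinguisher. The distance between $P_w$ and $G$ exceeds $0.47$, by the same cosine. So they give the set $\{\widehat P>G\}$ probabilities that differ by at least $0.07$, which can be tested on fresh samples. $\square$

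These instances place many factors of noticeable size along one direction. The following definition limits this. Put $\eta=(\tau\log n)^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.

**Definition 1.** A factor is *quiet* if its diameter is at most $\eta$, and *loud* otherwise. The model has *crowding* $\nu\ge1$ at scale $\theta\in[\eta,2n]$ if every loud factor has diameter at least $\theta$, and changing the states of any $j$ loud factors moves the mean of an observation by at most $\theta(\nu+\eta j)$.

Two cases are worth keeping in mind.

* **Bounded signal-to-noise ratio.** If $\|O\|\le R$ with $R\ge1$, the mean moves by at most $R\sqrt{2j}$. So $\theta=\eta$ and $\nu=R^2/\eta^3$ are valid, whatever the columns are.
* **Arbitrarily low noise.** Suppose the loud diameters lie in $[\theta,B\theta]$. Suppose also that each loud factor has at most $h$ loud factors, itself included, whose column differences make a cosine above $\eta^2/B^2$ with its own. Expanding the squared norm shows that $\nu=B^2h/\eta$ is valid. This covers polynomially overcomplete random dictionaries, even with repeated or nearly repeated factors.

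## 3 Learning

**Theorem 2.** *Consider an F-HMM with crowding $\nu$ at scale $\theta$, whose loud factors have at most $M$ states. Assume that each loud factor with three or more states has weights at least $1/n$, and that its matrix $[\mu^k_2-\mu^k_1,\ \mu^k_3-\mu^k_1,\dots]$ has full column rank with least singular value at least $1/n$. Given $n,\tau,\theta,\nu,M$, Algorithm 1 uses*
$$\exp\big((M\nu\tau\log n)^{O(1)}\big)$$
*observations and time, and with probability at least $0.9$ it returns:*

1. *a sampler, running within the same time bound, whose law is within total variation $\varepsilon$ of that of $x_{1:T}$;*
2. *a list of estimates in bijection with a set of true factors, which includes every factor with diameter at least $\sqrt\eta$ and weights at least $1/n$. Columns, weights and transitions are accurate to $\varepsilon$, up to relabeling and translating each factor.*

*If all factors are known to be quiet, the cost is $n^{O(\log n)}$.*

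The rank assumption is a quantitative form of the standing assumption of [1]. It concerns one factor at a time, and it is void for binary factors and for quiet factors. Translations cannot be recovered [1], so from now on we center every factor, $\sum_mp^k_m\mu^k_m=0$, and absorb the total mean into the noise.

The algorithm uses only moments. Under the Doeblin condition, correlations between windows at distance $t$ decay like $e^{-\Omega(t/\tau)}$. By Chebyshev's inequality, all moments of order at most $m$ of a window can be estimated to accuracy $\delta$ from $(mn)^{O(m)}/\delta^2$ observations.

There are two stages. A loud factor creates complex zeros of the moment generating function. Cumulants of different factors can cancel, but zeros cannot, and we recover the factors from their zeros. The remaining factors may be too weak to recover. We show that their sum, together with the noise, has a nearly polynomial score.

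### 3.1 Learning the loud factors

Put
$$u=\eta\max(1,\theta),\qquad\nu'=\lceil\nu/\eta\rceil,\qquad N=2\nu',\qquad\gamma=\nu'\log n .$$
Call a quantity *moderate* if it is at most $\exp((M\nu\tau\log n)^{O(1)})$. The letter $Q$ denotes a moderate bound. It may change between occurrences, but never depends on the accuracies $\delta$ and $\Delta$ below. Failure probabilities $1/Q$ are taken small enough for a union bound over all lines and pairs of nodes.

For $\mathbf y=(y,y')\in\mathbb C^{2L}$, define
$$f_k(\mathbf y)=\mathbb E\,e^{\langle y,\mu^k_{r^k_1}\rangle+\langle y',\mu^k_{r^k_2}\rangle},\qquad\alpha_k(\mathbf y)=\max_{m,m'}|\langle y,\mu^k_m\rangle+\langle y',\mu^k_{m'}\rangle| .$$

**Definition 2.** The *nodes* of factor $k$ at $\mathbf y$ are the reciprocals $\omega$ of the zeros of $z\mapsto f_k(z\mathbf y)$, with multiplicity. A node is *large* if $|\omega|\ge1$.

Since $|f_k(z\mathbf y)-1|\le e^{\alpha_k|z|}-1$, every node has $|\omega|<2\alpha_k$. By Jensen's formula, at most $e\alpha_k/\rho$ nodes have $|\omega|\ge\rho$. Consequently $\sum_{|\omega|<1}|\omega|^2\le2e\alpha_k$. Hadamard's factorization gives $f_k(z\mathbf y)=\prod_\omega(1-z\omega)e^{z\omega}$. Summing over the nodes of all factors, we get
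$$\sum_\omega\omega^m=-\frac{\kappa_m(\langle y,x_1\rangle+\langle y',x_2\rangle)}{(m-1)!},\qquad m\ge3.\tag{2}$$

We describe a binary factor by $a=\mu_2-\mu_1$, $b=\log(p_1/p_2)$ and the second eigenvalue $\lambda$ of $A$. Relabeling changes the sign of $(a,b)$. Its nodes at $(y,0)$ are
$$\frac{\langle a,y\rangle}{b+\mathrm i\pi j},\qquad j\text{ odd}.\tag{3}$$
We call $(a/j,b/j,\lambda)$ its *$j$-th harmonic*. The diameter, weights and nodes of a harmonic are those determined by $(a/j,b/j)$.

A factor or harmonic is *prominent* if its diameter is at least $u\log^4n$ and its weights are at least $e^{-\log^3n}$. It is *nearly prominent* if these bounds hold up to a factor of two.

Draw $\lceil e^{\gamma^2}\rceil$ independent vectors $g=(g_1+\mathrm ig_2)/(20\gamma u)$ with independent $g_1,g_2\sim\mathcal N(0,I_L)$. We call them *lines*, and write $\mathbf g=(g,0)$.

**Lemma 2.** *With probability at least $0.99$ the following hold.*

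*(a) Every line has $\|g\|\le Q$. At each point within $1/Q$ of $\mathbf g$, all $\alpha_k\le N$ and there are at most $N$ large nodes. They have modulus at most $N$ and belong to loud factors.*

*(b) If $1/z$ is a large node of factor $k$ at $\mathbf g$, then $|\partial_zf_k(z\mathbf g)|\ge1/Q$, and the weights of that factor are at least $1/Q$.*

*(c) Every nearly prominent factor or harmonic has a node of modulus at least $8$ on some line.*

**Proof:** (a) A centered column is a convex combination of column differences. So any signed sum of columns from at most $\nu'$ distinct loud factors has norm at most $\theta(\nu+\eta\nu')\le2\nu'u$. Each column of a quiet factor has norm at most $u$.

There are $n^{O(\nu')}$ such vectors $v$, to which we add the coordinate vectors. The event $|\langle g_i,v\rangle|>2\gamma\|v\|$ has probability at most $2e^{-2\gamma^2}$, so with high probability it occurs for no $v$ and no line.

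At $\mathbf g$, quiet factors then have $\alpha_k\le0.2$, and any set of at most $\nu'$ loud factors has $\sum\alpha_k\le0.4\nu'$. Thus fewer than $\nu'$ factors have $\alpha_k>0.4$. Within distance $1/Q$, each $\alpha_k$ changes by at most $0.1$. The bounds following Definition 2 give (a).

(b) Work on the event in (a), so that $1/N\le|z|\le1$. For a binary factor, (3) gives $|b|\le2N$, which bounds the weights. For other factors the bound is assumed.

Suppose the derivative has modulus at most $\zeta$. Then $|f_k(z_0\mathbf g)|\le Q\zeta^2$ at some point $z_0$ of a fixed $\zeta$-net of this annulus. Write $\xi_m=\langle g,\mu_m-\mu_1\rangle$ and condition on $\xi_3,\xi_4,\dots$. By the rank assumption, or by loudness in the binary case, $\xi_2$ has density at most $Q$ on $\mathbb C$.

The inequality confines $e^{z_0\xi_2}$ to a disc of radius $Q\zeta^2$. Since $|\xi_2|\le2N$, it confines $\xi_2$ to a set of area $Q\zeta^4$. The net has $O(\zeta^{-2})$ points, so the total probability is at most $Q\zeta^2$. Choose $1/\zeta$ sufficiently large and moderate.

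(c) Fix such a factor or harmonic. Its diameter is at most $2\nu'u$. With probability $\Omega(e^{-\gamma^2/2}/\gamma)$, a line satisfies
$$a_0:=\max_{i,j}\operatorname{Re}\langle g,\mu_i-\mu_j\rangle\ge\frac{\log^4n}{40},\qquad\max_{i,j}|\operatorname{Im}\langle g,\mu_i-\mu_j\rangle|\le1 .$$
There are at most $KN$ candidates, so with high probability each has such a line.

Suppose $f(z\mathbf g)$ had no zero in $|z|\le1/8$. Its logarithm vanishes to second order at $0$ and has real part at most $a_0/4$ on that disc. The Borel–Carathéodory inequality gives $|\log f(z\mathbf g)|\le64a_0|z|^2$ for $|z|\le1/16$. For $0<z\le1$, however,
$$\operatorname{Re}\big[f(z\mathbf g)f(-z\mathbf g)\big]=\sum_{i,j}p_ip_j\operatorname{Re}e^{z\langle g,\mu_i-\mu_j\rangle}\ge\tfrac12p_{\min}^2e^{a_0z}.$$
Taking $z=1/256$ yields $a_0=O(\log^3n)$, a contradiction. $\square$

We assume these events from now on. By (b), the large nodes of a single factor are $1/Q$ apart. Each extends to an analytic *branch* $\omega(\mathbf y)$, bounded by $2N$, on a ball of radius $1/Q$ about $\mathbf g$.

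After shrinking the ball, every node of modulus at least $2$ lies on one of these branches. Indeed, the product formula gives $|f_k(z\mathbf g)|\ge1/Q$ for $|z|\le1/2$ outside small discs about the zeros, and Rouché's theorem applies. Branches of different factors may still be arbitrarily close.

**Lemma 3.** *Let $\mathbf y$ lie in this ball and let $1/\delta>1$ be moderate. At moderate cost one can compute a multiset of at most $N$ points that admits a partial matching with the nodes at $\mathbf y$. Matched points are within $\delta$, and every point of modulus at least $3$ on either side is matched.*

**Proof:** Nodes that are not large contribute at most $H=2eNK$ to (2). Estimate (2) to accuracy $1$ for $m_0\le m<m_0+2N$, with $m_0$ chosen below. Search a grid of mesh $N^{-O(m_0)}$ in the disc $|\omega|\le N$ for at most $N$ points whose power sums are within $H+2$ of these estimates. The rounded large nodes are one solution. Take any solution.

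Let $q$ be the monic polynomial whose roots are the large nodes and the chosen points. Surround each root by a disc of radius $\delta/(4N)$. Let $U$ be a component of their union that meets $\{|z|\ge3\}$. It has diameter at most $\delta$. The polynomial
$$P(\omega)=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{q(z)-q(\omega)}{(z-\omega)q(z)}\,z^{-m_0}\,dz$$
has degree below $2N$ and equals $\omega^{-m_0}\mathbf 1(\omega\in U)$ at every root of $q$. Its coefficients have total modulus at most $(2N/\delta)^{O(N)}2^{-m_0}$.

Sum $\omega^{m_0}P(\omega)$ over both multisets. Their counts in $U$ differ by at most $(2H+3)(2N/\delta)^{O(N)}2^{-m_0}$. This is below $1$ for a suitable $m_0=O(N\log(nN/\delta))$, so the counts agree. $\square$

The *jet* of a branch is its list of Taylor coefficients at $\mathbf g$ up to degree $J_0=2M+2$.

**Lemma 4.** *Let $1/\delta>1$ be moderate. For each line, except with probability $1/Q$, one can compute at moderate cost a list of jets of distinct branches, each to accuracy $O(\delta)$. The list includes every branch with $|\omega(\mathbf g)|\ge6$.*

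**Proof:** Take $\mathbf y_0=\mathbf g+\rho\xi$ with $\xi\sim\mathcal N(0,I_{2L})$. Suppose two jets differ by at least $\delta$ in some coefficient. By Carbery–Wright and Taylor's theorem, except with probability $1/Q$, the two branches differ at $\mathbf y_0$ by at least $\delta\rho^{J_0}/Q-Q\rho^{J_0+1}$. With $\rho=\delta/Q$ sufficiently small, this exceeds $\delta_1:=\rho^{J_0+1}$.

Apply Lemma 3 at $\mathbf y_0$ with an accuracy $\delta_3\ll\delta_1/N$. Link output points at distance at most $\delta_1/(2N)$, and keep the components that contain a point of modulus at least $5$. Each kept component corresponds to a set $I$ of branches whose values are within $\delta_1$ of one another. Their jets therefore agree to within $\delta$.

The values in $I$ are at least $\delta_1/(3N)$ from all other nodes. Within distance $\delta_1/Q$ of $\mathbf y_0$, Lemma 3 therefore evaluates the analytic function $|I|^{-1}\sum_{i\in I}\omega_i$ to accuracy $\delta_3$. Finite differences with step $\delta_2=\delta_1/Q$ give its jet with error $Q(\rho+\delta_2+\delta_3\delta_2^{-J_0})$. This is $O(\delta)$ for suitable choices of $\rho$, $\delta_2$ and $\delta_3$, made in this order. List the result $|I|$ times. $\square$

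The *signature* of a branch is the triple $(\mu,p,A)$ of its factor if that factor has at least three states. For the branch (3) of a binary factor, it is the $j$-th harmonic. Signatures are taken up to relabeling.

**Lemma 5.** *A jet known to accuracy $\delta\le1/Q$ determines the number of states, and determines the signature to accuracy $Q\delta$. The computation has moderate cost and fails with probability at most $1/Q$.*

**Proof:** Let $V$ be the complex span of the centered columns and $\Pi$ the orthogonal projection onto it. Every $v\in V$ is uniquely $\sum_mw_m\mu_m$ with $\sum_mw_m=0$. Write $w_m=\langle\mu_m^*,v\rangle$ with $\mu^*_m\in V$. Then $\|\mu_m^*\|\le Q$, $\sum_m\mu_m^*=0$ and $\sum_m\mu_m^*\mu_m^\top=\Pi$.

Restrict to $y'=0$, and put $\vartheta=y/\omega$ and $\Psi(y)=\omega\nabla_y\omega$. Differentiating $f(\mathbf y/\omega)=0$ gives
$$\Psi(y)=\sum_mw_m\mu_m,\qquad\omega\nabla_{y'}\omega=\sum_m(Aw)_m\mu_m,\qquad w_m=c\,p_me^{\langle\vartheta,\mu_m\rangle},\tag{4}$$
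where $c=\omega/\langle\vartheta,\nabla_yf(\vartheta,0)\rangle$. Here $\sum_mw_m=cf(\vartheta,0)=0$. By Lemma 2, $1/Q\le|w_m|\le Q$.

Near $\Psi(g)$ in $V$, define the complex relative entropy
$$h(v)=\sum_mw_m\log(w_m/p_m),$$
choosing the logarithms so that $\log(w_m/p_m)=\log c+\langle\vartheta,\mu_m\rangle$. Substitution gives
$$h(\Psi(y))=\omega,\qquad\nabla h(\Psi(y))=\Pi\vartheta .$$
So $h\nabla h$ inverts $\Psi$ on $V$, and its derivatives up to order $J_0$ are moderate. Since $\Psi$ depends only on $\Pi y$, its Jacobian has range $V$ and nonzero singular values at least $1/Q$. A singular value decomposition therefore recovers $V$ and the number of states, $\dim V+1$.

For a binary factor, $\nabla_y\omega=(a/j)/(b/j+\mathrm i\pi)$ and $\nabla_{y'}\omega=\lambda\nabla_y\omega$. The imaginary part of $\nabla_y\omega$ has norm at least $1/Q$, and the real part is $-b/(\pi j)$ times it. This gives $b/j$, then $a/j$, then $\lambda$.

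Now suppose there are at least three states. Reverting the power series of $\Psi$ gives the derivatives of $h=\omega\circ\Psi^{-1}$ up to order $2M+1$. Draw $\xi\sim\mathcal N(0,I_L)$ and put $t_m=\langle\mu_m^*,\xi\rangle/w_m$. Then
$$\partial_\xi^{\,j+1}\nabla h=(-1)^jj!\sum_m\mu^*_m\,t_m^{j+1},\qquad0\le j<2M.\tag{5}$$
For three distinct states $m,m',m''$, we have $\langle\mu^*_m/w_m-\mu^*_{m'}/w_{m'},\ \mu_m-\mu_{m''}\rangle=1/w_m$. Hence, except with probability $1/Q$, all $|t_m|$ and $|t_m-t_{m'}|$ lie in $[1/Q,Q]$.

Pairing (5) with $\xi$ gives a Prony system whose Hankel and Vandermonde matrices have moderate condition numbers. Prony's method finds the $t_m$, and (5) is then a Vandermonde system for the $\mu^*_m$. These determine the differences $\mu_m-\mu_{m'}$.

The last identity in (4) gives the ratios $p_m/p_{m'}$, hence $p$ and the centered columns. Differentiating the middle identity in $y$ gives $A$ on all zero-sum vectors, and $Ap=p$ gives the rest. By the stated bounds, each of these finitely many steps amplifies errors by at most $Q$. $\square$

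#### 3.1.1 Finding the multiplicities

A factor can appear on many lines, and several factors can coincide. We now count them.

**Lemma 6.** *With probability at least $0.95$ and at moderate cost, one can recover a set $\mathcal R$ of factors, with multiplicity, to accuracy $e^{-\log^3n}$. Every factor outside $\mathcal R$ has diameter at most $\beta:=2\eta\log^4n$, or is binary with a weight at most $2e^{-\log^3n}$.*

**Proof:** Choose $1/\Delta$ uniformly between a sufficiently large moderate number and its double. The *type* of a signature is obtained by rounding each coordinate to the nearest multiple of $\Delta$. Rounding commutes with relabeling.

A fixed coordinate lies within $\zeta\Delta$ of a rounding boundary with probability $O(\zeta)$. So, with high probability, all loud factors and their harmonics of order at most $N^2$ stay $\Delta/Q$ away from the boundaries. Apply Lemmas 4 and 5 with $\delta\ll\Delta/Q$. All types below are then computed exactly.

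Fix a prominent type $v$.

* If $v$ is binary, then for odd $l\ge1$ let $n_l(v)$ count the pairs $(k,j)$, with $j\ge1$ odd, for which the $jl$-th harmonic of factor $k$ has type $v$. Comparing diameters shows that $jl\le N$.
* Otherwise use only $l=1$, and let $n_1(v)$ count the factors of type $v$.

A listed branch *matches* $(v,l)$ if its signature has type $v$, after division of $(a,b)$ by $l$ in the binary case. We claim that $n_l(v)$ is the largest number of matching branches on one line whose nodes lie within $\sqrt\Delta$ of one of them.

Such branches belong to distinct factors, because the nodes of one factor are $1/Q$ apart. So there are at most $n_l(v)$ of them.

Conversely, if $n_l(v)>0$, Lemma 2(c) gives a line with a matching node of modulus at least $8$. In the binary case, apply it to the $jl$-th harmonic $(a',b',\lambda)$. The matching node is $\langle a',g\rangle/(b'+\mathrm i\pi/l)$, which is at least as large as every node of that harmonic. Every other pair or factor counted by $n_l(v)$ has a matching node within $Q\Delta$ of this one. This follows from the same formula in the binary case, and from Lemma 2(b) and Rouché's theorem otherwise. All these nodes are listed, which proves the claim.

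By Möbius inversion, the number of binary factors of type $v$ is $\sum_{l\text{ odd}}\operatorname{Mob}(l)\,n_l(v)$, where $\operatorname{Mob}$ is the Möbius function. We thus know how many factors have each prominent type. Let $\mathcal R$ consist of these factors.

Any other loud factor has a weight at most $2e^{-\log^3n}$, and is then binary, or has diameter at most $2u\log^4n$. If $\theta\ge1$, the latter is below $\theta$ and cannot occur. If $\theta<1$, it equals $\beta$. $\square$

### 3.2 On sampling the remaining factors

In this subsection every factor has diameter at most $\beta$, and we allow $\|\Sigma\|\le n^8$. Put $J=\lceil\log^3n\rceil$ and $\ell=\lceil\tau J\rceil$. Let $D$ be a sufficiently large constant times $\log n$. Since $c_0$ is large, $\beta$ is smaller than every fixed negative power of $\tau\log n$ needed below.

We first make the dependence local. Give every site $i=(k,t)$ an independent *innovation*. It consists of a coin with heads probability $1/\tau$, a fresh state drawn from $p^k$, and further randomness. On heads the chain takes the fresh state. On tails it follows the residual kernel provided by the Doeblin condition.

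Now compute the state at time $t$ by starting from the fresh state at time $t-\ell$. This preserves each marginal, and it changes the trajectory with probability at most $n^2e^{-J}$. The modified observations form a vector
$$X=Z+\sum_iY_i\in\mathbb R^{LT}.$$
Here $Z$ is Gaussian, $\mathbb EY_i=0$, and $Y_{(k,t)}$ depends only on the innovations of chain $k$ in $[t-\ell,t]$.

Let $C=\operatorname{Cov}X$ and $C_0=\operatorname{Cov}Z+\sum_i\operatorname{Cov}Y_i$. Call $(k,t)$ *free* if the coins at $t$ and $t+1$ are both heads. The fresh state at a free site determines $Y_{(k,t)}$ and affects no other summand. The law of total variance and the locality of the dependence give
$$\tau^{-2}C_0\preceq C\preceq(2\ell+1)C_0.\tag{6}$$

Test functions $F$ are smooth, with derivatives of polynomial growth. We use one Gaussian estimate repeatedly. Let $W=W_0+\mathcal N(0,\sigma^2I)$. Suppose a vector $y$ and a tensor $V$, jointly with $W_0$, are independent of the Gaussian summand, with $\|y\|\le\sigma$ and $\|V\|\le1$. Then
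$$|\mathbb E\langle\nabla^jF(W+y),V\rangle|\le3(3j/\sigma^2)^{j/2}\|F(W)\|_2.\tag{7}$$
To see this, take $\sigma=1$ and let $\xi$ be the Gaussian summand. Integration by parts and a shift turn the expectation into $\mathbb E[F(W)\langle\mathrm{He}_j(\xi-y),V\rangle e^{\langle y,\xi\rangle-\|y\|^2/2}]$, where $\mathrm{He}_j$ is the Hermite tensor. By hypercontractivity, the weight has second moment at most $e^{3/2}3^jj!$.

For a test function with $\|F(X)\|_2=1$, put $c_j=(C^{1/2})^{\otimes j}\,\mathbb E\nabla^jF(X)$.

**Lemma 7.** *For $j\le J$ we have $\|c_j\|\le\Lambda^j$, where $\Lambda=1+\tau\sqrt{6J(2\ell+1)}$.*

**Proof:** First let $W=Z'+\sum_iY_i$, with at most $n^2$ *independent* summands of diameter at most $\beta$, and a Gaussian $Z'$ with covariance $\succeq I/J$. We claim that $c=\mathbb E\nabla F(W)$ satisfies
$$c^\top\operatorname{Cov}(W)\,c\le3\|F(W)\|_2^2.\tag{8}$$
Normalize $\|F(W)\|_2=1$. Gaussian integration by parts gives $c^\top\operatorname{Cov}(Z')c\le1$.

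Put $G_i(y)=\mathbb EF(W-Y_i+y)$, $b_0=1$ and $b_j=3(3jJ)^{j/2}$. Centered conditional expectations given independent variables are orthogonal. Applying (7) conditionally on all the $Y_i$ therefore gives
$$\sum_i\mathbb E\|\nabla^jG_i(Y_i)-\mathbb E\nabla^jF(W)\|^2\le b_j^2 .$$
Let $Y_i'$ be an independent copy of $Y_i$, and put $d_i=Y_i-Y_i'$ and $\varphi(s)=G_i(Y_i'+sd_i)$. The Euler–Maclaurin formula for $\varphi'(0)$, with Bernoulli numbers $|B_j|\le j!$, gives
$$\langle c,d_i\rangle=\langle c-\nabla G_i(Y_i'),d_i\rangle+\sum_{j=0}^J\frac{B_j}{j!}\big(\varphi^{(j)}(1)-\varphi^{(j)}(0)\big)+R_i .$$
Here $|R_i|\le\sup_{[0,1]}|\varphi^{(J+1)}|\le\beta^{J+1}b_{J+1}$, by (7). Hence
$$\Big(\sum_i\mathbb E\langle c,d_i\rangle^2\Big)^{1/2}\le\beta b_1+\sqrt2\sum_{j\le J}\beta^jb_j+n\beta^{J+1}b_{J+1}\le2 .$$
Since $\mathbb E\langle c,d_i\rangle^2=2c^\top\operatorname{Cov}(Y_i)c$, this proves (8).

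Return to $X$. Give every site an independent uniform color in $\{1,\dots,J\}$, and split $Z$ into $J$ i.i.d. parts. Condition on the colors and on all innovations except the fresh states at free sites. Then $X$ is a constant plus $J$ independent vectors $W_1,\dots,W_J$ of the form just treated.

Apply matrix Chernoff in each time block after whitening by $C_0$, splitting the deterministic Gaussian covariance into small pieces. It shows that every $\operatorname{Cov}W_a\succeq C_0/(2J\tau^2)$, except with probability $n^2Je^{-1/(8J\tau^2\beta^2)}\le e^{-J^2}$.

On the good event, apply (8) coordinatewise to $W_1,\dots,W_j$ in turn, one derivative at a time. By (6), this contributes at most $(\Lambda-1)^j$ to $\|c_j\|$. By (7) and Cauchy–Schwarz, the bad event contributes at most $n^{O(J)}e^{-J^2/2}\le1$. $\square$

Let $\widetilde X=C^{-1/2}(X-\mathbb EX)$ and $\psi(v)=\log\mathbb Ee^{\langle v,\widetilde X\rangle}$. The *Appell tensors* $\mathcal A_j$ are the polynomials in $X$ defined by
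$$e^{\langle v,\widetilde X\rangle-\psi(v)}=\sum_j\frac{\langle\mathcal A_j,v^{\otimes j}\rangle}{j!}.$$
Put $\overline F=F-\sum_{j\le J}\langle\mathcal A_j,c_j\rangle/j!$. Differentiating the generating function in $X$ shows that
$$\mathbb E\nabla^j\overline F(X)=0\quad(j\le J),\qquad\nabla^{J+1}\overline F=\nabla^{J+1}F.\tag{9}$$
The next lemma says that the Appell tensors are nearly orthogonal, even though $X$ may be far from every Gaussian in total variation.

**Lemma 8.** *Let $1\le i,j\le J$ and $\chi=1/(16J\Lambda)$. As a map from symmetric $j$-tensors to $i$-tensors,*
$$\Big\|\frac1{j!}\mathbb E[\mathcal A_i\otimes\mathcal A_j]-\mathbf 1(i=j)\,\mathrm{Id}\Big\|\le2\chi^{\max(1,|i-j|)}.$$

**Proof:** We first bound $\kappa_b(\widetilde X)$, for $3\le b\le2J$, as a bilinear form in unit tensors $U,V$ of positive orders adding up to $b$. Expand it into joint cumulants of the vectors $\widetilde Y_i=C^{-1/2}Y_i$, which have norm at most $\beta$.

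A joint cumulant vanishes unless its sites lie on one chain, within $b\ell$ of each other. So fixing one site leaves at most $(3b\ell)^{b-1}$ tuples. Each joint cumulant is a combination, of total weight at most $b^b$, of moments of independent copies of the process. Each such moment, paired with $U\otimes V$, is at most
$$\beta^{b-2}\big(\mathbb E\|U\widetilde Y_{i_1}\|^2\big)^{1/2}\big(\mathbb E\|V\widetilde Y_{i_b}\|^2\big)^{1/2},$$
where $U\widetilde Y$ denotes contraction in one index. By (6), $\sum_i\operatorname{Cov}\widetilde Y_i\preceq\tau^2I$. Cauchy–Schwarz now bounds the norm of the form by
$$\tau^2b^b(3b\ell)^{b-1}\beta^{b-2}\le\big(\chi/(4J^2)\big)^{b-2}.$$

The tensors $\mathbb E[\mathcal A_i\otimes\mathcal A_j]$ have generating function $e^{\psi(v+v')-\psi(v)-\psi(v')}$. Each is therefore a sum of tensor products of cumulants. The sum runs over partitions of $i$ left and $j$ right indices in which every block meets both sides. Since $\kappa_2(\widetilde X)=I$, the perfect matchings contribute $j!\,\mathbf 1(i=j)\,\mathrm{Id}$.

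Any other partition has excess $e=\sum_{\text{blocks }B}(|B|-2)\ge\max(1,|i-j|)$ and contributes norm at most $(\chi/(4J^2))^e$. There are at most $j!(4J^2)^e$ partitions of excess $e$. To specify one, choose the $e$ indices that are not first on their side of their block, match the others, and attach the chosen indices to blocks. Summing over $e$ finishes the proof. $\square$

**Lemma 9.** *For $i\le D$ we have $\|\mathbb E[\mathcal A_i\overline F(X)]\|\le2^{-D-1}$.*

**Proof:** Expand $\mathcal A_i$ in the coordinates of $Z$ and of the summands, and remove $Z$ by Gaussian integration by parts. This leaves terms $\mathbb E[\phi\,F_1(X)]$ with total coefficient $n^{O(D)}$. In each term, $\phi$ is a product of at most $D$ coordinates of summands, and $F_1$ is a partial derivative of $\overline F$ of some order $d\le D$. It suffices to bound each term by $e^{-J}$.

Let $S_j$ be the set of sites within $j\ell$ time steps of a site of $\phi$, on the same chain. Let $X^{(j)}$ be $X$ with the innovations in $S_j$ redrawn, independently for each $j$. Then $X^{(j+1)}$ has the law of $X$, and it is independent of $(\phi,X^{(1)}-X,\dots,X^{(j)}-X)$. For $j\le J+1$, all the $X^{(j)}$ and $X$ are within $\rho=O(\beta DJ\ell)$ of one another.

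Start with $U_0=X$ and $V_0=\phi$. With independent uniform $s_j\in[0,1]$, define
$$U_{j+1}=X^{(j+1)}+s_j(U_j-X^{(j+1)}),\qquad V_{j+1}=V_j\otimes(U_j-X^{(j+1)}).$$
The tensor $V_j$ is independent of $X^{(j+1)}$. So (9) gives $\mathbb E\langle\nabla^jF_1(X^{(j+1)}),V_j\rangle=0$ for $j\le J-d$. By the fundamental theorem of calculus,
$$\mathbb E\langle\nabla^jF_1(U_j),V_j\rangle=\mathbb E\langle\nabla^{j+1}F_1(U_{j+1}),V_{j+1}\rangle .$$
Iterate up to $m=J+1-d$. The pair $(U_m-X,V_m)$ does not involve $Z$, and it satisfies $\|U_m-X\|\le\rho$ and $\|V_m\|\le\rho^m$. By (9) and (7), the term is at most $3(3J+3)^{(J+1)/2}\rho^{J+1-D}\le e^{-J}$. $\square$

**Lemma 10.** *Every coordinate of the score of $X$ is within $n^{-10}$, in $L^2$ of the law of $X$, of a polynomial of degree at most $D=O(\log n)$.*

**Proof:** Project the coordinate onto these polynomials, and let $F$ be the normalized residual, assuming it is nonzero. It is a valid test function because $X$ is a finite Gaussian mixture with common covariance. Integration by parts shows that the approximation error is at most $\|\mathbb E\nabla F(X)\|\le\|c_1\|$.

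For $1\le i\le D$, orthogonality gives
$$0=\mathbb E[\mathcal A_iF]=\sum_{j=1}^J\frac1{j!}\mathbb E[\mathcal A_i\otimes\mathcal A_j]\,c_j+\mathbb E[\mathcal A_i\overline F].$$
Let $m^*=\max_{1\le j\le J}\|c_j\|/(2\Lambda)^j$. If the maximum is attained above $D$, Lemma 7 gives $m^*\le2^{-D}$. If it is attained at some $i\le D$, Lemmas 8 and 9 give
$$m^*\le m^*\sum_{j=1}^J2\chi^{\max(1,|i-j|)}(2\Lambda)^{|i-j|}+2^{-D-1}\le\frac{m^*}4+2^{-D-1}.$$
In both cases $\|c_1\|\le2\Lambda\,2^{-D}\le n^{-10}$. $\square$

**Lemma 11.** *Given the moments of $X$ up to order $2D$, to a suitable accuracy $n^{-O(\log n)}$, one can build in time $n^{O(\log n)}$ a sampler within total variation $2n^{-2}$ of $X$.*

**Proof:** Write $X=V+\mathcal N(0,I)$, and let $\xi_t=tV+B_t$ for a Brownian motion $B$. Then $\xi_1$ has the law of $X$. The process solves $d\xi_t=m_t(\xi_t)\,dt+dW_t$, where $W$ is a Brownian motion and $m_t(\xi_t)=\mathbb E[V\mid\xi_t]$ is a martingale. By Tweedie's formula, $m_t(tx)=x+\mathbf s_t(x)/t$, where $\mathbf s_t$ is the score of $X_t=X+\mathcal N(0,(1/t-1)I)$. Lemma 10 applies to $X_t$ for $t\in[n^{-7},1]$.

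The best polynomial approximation to $\mathbf s_t$ solves a linear system in the moments of $X_t$, because $\mathbb E[P\,\mathbf s_t]=-\mathbb E\nabla P$ for polynomials $P$. These moments follow from those of $X$.

The Gram matrix of the monomials has least eigenvalue at least $n^{-O(D)}$. Indeed, $X_t$ is a standard Gaussian plus an independent shift, which has norm $n^{O(1)}$ with probability at least $1/2$. The change from monomials to shifted Hermite polynomials has condition number $n^{O(D)}$. So we can compute each coordinate of $\mathbf s_t$ to $L^2$ error $2n^{-10}$, and hence $m_t$ to mean squared error $4n^{-4}$. At $t=0$ we use $m_0=\mathbb EX$.

Run the Euler scheme with these drifts and step $n^{-7}$. The martingale increments are orthogonal, so freezing the drift adds integrated squared error at most $n^{-7}\operatorname{tr}\operatorname{Cov}V\le2n^{-4}$. By Girsanov's theorem, the relative entropy between the two path laws is at most $3n^{-4}$. Pinsker's inequality finishes the proof. $\square$

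### 3.3 Summary of the learning algorithm

**Algorithm 1: Learning an F-GMM or F-HMM**

**Input:** A trajectory and the bounds $n,\tau,\theta,\nu,M$.

**Output:** A list of factors and a sampler for $x_{1:T}$.

1. Estimate the required moments and draw the lines.
2. On each line, compute jets and decode their signatures (Lemmas 3–5).
3. Count the prominent types to obtain estimates of the factors in $\mathcal R$ (Lemma 6). Project their weights and transition columns onto the simplex.
4. Subtract the cumulants of these estimated factors from those of $x_{1:T}$, up to order $2D$.
5. Build the sampler of Lemma 11 from the remaining cumulants.
6. To draw a sample, add its output to an independent trajectory of the estimated factors.

**Proof of Theorem 2:** Part 2 follows from Lemma 6, since $\beta<\sqrt\eta$.

For Part 1, write $x_{1:T}=X_{\mathcal R}+X'$, where $X_{\mathcal R}$ is the contribution of $\mathcal R$ and $X'$ is independent of it. In $X'$, replace each binary factor having a weight at most $2e^{-\log^3n}$ by its likely value. Then make the dependence local as in Section 3.2. The resulting vector $X$ satisfies the hypotheses of that section, and it equals $X'$ except with probability $n^{O(1)}e^{-\log^3n}$.

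The estimated factors can be coupled to those of $\mathcal R$ so that their states agree except with probability $n^{O(1)}e^{-\log^3n}$. When the states agree, the two contributions differ by at most $n^{O(1)}e^{-\log^3n}$.

Cumulants add over independent summands. Step 4 therefore gives the moments of $X$ up to order $2D$ with error $n^{O(\log n)}e^{-(\log^3n)/2}$, apart from sampling error. This is sufficient for Lemma 11.

Since $X'$ contains a standard Gaussian summand, a shift of norm $\delta$ changes its law by at most $\delta$ in total variation. The total error is thus at most $2n^{-2}+n^{O(1)}e^{-\log^3n}\le\varepsilon$. Every step has moderate cost. If all factors are quiet, the lines and Steps 2 and 3 are omitted, and the cost is $n^{O(\log n)}$. $\square$

## 4 Conclusions and Discussion

Factorial models can be learned without visiting their $M^K$ components and without any separation between their factors. Algorithm 1 uses only moments, which become statistical queries after truncation, so Theorems 1 and 2 can be compared directly.

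* The hard instances have crowding $L^{O(1)}$. In the statistical query model, the complexity of binary F-GMMs is therefore $\exp(\nu^{\Theta(1)})$ once $\nu\ge\log n$, up to $\nu=n^{\Omega(1)}$.
* Taking $L=\log^2n$ shows that polynomial cost in $n$ is impossible in that model even at polylogarithmic crowding.
* F-GMMs with all diameters at most $(\log n)^{-c_0}$ are always learnable in time $n^{O(\log n)}$, while diameters $O((\log n)^{-1/2})$ can already be exponentially hard for statistical queries. The threshold for quiet factors is thus correct up to the power of the logarithm.

The results have limits. We have not optimized the exponents, and the algorithm is not intended as a practical one. It returns a sampler and does not evaluate densities. Our lower bound for samplers is the statistical query bound, since the lattice reduction covers only tests and evaluators. Crowding also charges for the ratio between the largest and smallest loud diameters, and we do not know whether this is necessary. We also leave open whether the exponential dependence on $M$, or the rank assumption on loud factors with three or more states, can be removed.
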